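# Consistent Query Answering for Primary Keys on ω-Regular Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in all repairs of a database that violates its primary keys. Koutris, Ouyang, and Wijsen classified this problem for queries that look for a path spelling one fixed word. We classify it for all constant-free queries that look for a maximal directed path, finite or infinite, whose sequence of relation names satisfies a sentence of monadic second-order logic. Over binary relations keyed on their first column, the problem is in **FO**, **NL**-complete, **PTIME**-complete, or **coNP**-complete, and the case can be computed from $q$. If some relations are known to be consistent, or are all-key, we obtain a decidable dichotomy between **PTIME** and **coNP**-complete.

The proofs read repairs as memoryless strategies, and they also give a dichotomy for games. For every fixed ω-regular objective, the existence of a memoryless winning strategy in a finite arena is either in **PTIME** or **NP**-complete.

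## 1 Introduction

A database that violates its primary keys can be repaired by keeping one fact from each group of facts that share a key value. Consistent query answering (CQA) [1] accepts an answer only if it survives all such choices. For a fixed Boolean query $q$, this gives the following problem.

> **Problem:** $\mathsf{CERTAINTY}(q)$
> **Input:** A database instance $\mathbf{db}$.
> **Question:** Do all repairs of $\mathbf{db}$ satisfy $q$?

The complexity is known for all conjunctive queries without self-joins [17]. To understand self-joins, Koutris, Ouyang, and Wijsen studied the path queries $R_1(\underline{x_1},x_2)\wedge\dots\wedge R_k(\underline{x_k},x_{k+1})$, in which relation names may repeat.

**Theorem 1 ([14]).** *If $q$ is a Boolean path query, then $\mathsf{CERTAINTY}(q)$ is in **FO** or is complete for one of **NL**, **PTIME**, and **coNP**.*

Their proof rests on the combinatorics of the single word $R_1\cdots R_k$. Many natural questions about chains of references are not of this form. One may ask whether some chain runs in a circle, breaks off too early, or contains a request that is never answered. Such questions involve recursion, negation, and infinite paths.

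We treat all of them together. The *trace* of a path is its sequence of relation names. An *ω-regular path query* is given by a regular set $L$ of finite and infinite words, and asks whether some maximal directed path has its trace in $L$. Equivalently, $L$ is defined in monadic second-order logic (MSO). This covers path queries, their unions, Boolean regular path queries, and linear temporal logic. The queries are Boolean and contain no constants.

**Example 1.** The query "there is a cycle" is given by the set of all infinite words. Its certainty problem is **NL**-complete over one relation name, and **PTIME**-complete over two.

**Example 2.** Take the names $A,B,C,R$. Let $q_1$ ask for a maximal path with an $A$ after which the factor $BC$ never occurs. Let $q_2$ be the same query with $BRC$ in place of $BC$. Then $\mathsf{CERTAINTY}(q_1)$ is **PTIME**-complete, whereas $\mathsf{CERTAINTY}(q_2)$ is **coNP**-complete.

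Our main result says that the four cases of Theorem 1 account for every MSO property of a path.

**Theorem 2.** *Suppose that all relations are binary, with the first column as a primary key that may be violated. For every ω-regular path query $q$, the problem $\mathsf{CERTAINTY}(q)$ is in **FO** or is complete for one of **NL**, **PTIME**, and **coNP**. The case that applies can be computed from $q$.*

We also determine the tractability boundary when some relations cannot have conflicts.

**Theorem 3.** *Suppose that the schema may also contain binary relations that are known to satisfy their first-column key, and binary all-key relations. For every ω-regular path query $q$, the problem $\mathsf{CERTAINTY}(q)$ is in **PTIME** or **coNP**-complete, and the case can be computed.*

The idea behind both theorems is visible for $q_2$ on the instance
$$A(\underline0,1),\quad R(\underline1,2),\quad R(\underline1,3),\quad B(\underline2,1),\quad C(\underline3,4).$$
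One repair has a path with trace $A(RB)^\omega$, and the other has a maximal path with trace $ARC$. So $q_2$ is certain. Now imagine a player who may resolve the conflict at $1$ anew at each visit. She first picks $R(\underline1,2)$ and then $R(\underline1,3)$, and produces the harmless trace $ARBRC$.

Thus repairs are the *memoryless* strategies of a game. The game itself can be solved in polynomial time, so CQA is tractable when memory never helps. A theorem of Casares and Ohlmann [5] allows us to recognize this situation. Our main work is the converse: in the setting of Theorem 2, any advantage of memory can be turned into a proof of **coNP**-hardness. The same argument classifies the corresponding problem for games.

**Theorem 4.** *Fix an ω-regular objective. Deciding whether the first player has a memoryless winning strategy from a given vertex of a finite edge-coloured arena is in **PTIME** or **NP**-complete, and the case can be computed. For a prefix-independent objective, the problem is in **PTIME** if the objective is positional, and **NP**-complete otherwise.*

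**Organization.** Section 2 fixes notation, and Section 3 states the conditions that separate the four cases. Section 4 relates repairs to games. Upper and lower bounds follow in Sections 5 and 6. Sections 7 and 8 prove Theorems 3 and 4. Section 9 discusses earlier work, and Section 10 concludes.

## 2 Preliminaries

**Words.** Let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. A subset of $\Sigma^\infty$ is *regular* if its finite words form a regular language and its infinite words form an ω-regular language. A word is *simple* if it is finite or ultimately periodic. We use the following standard facts about a regular set $X$ [20].

- **(F1)** $X$ has finitely many residuals $\{w: uw\in X\}$. If $X$ is nonempty, it contains a simple word.
- **(F2)** One can compute a morphism $\varphi$ from $\Sigma^+$ onto a finite semigroup such that membership in $X$ of a finite or infinite product of nonempty words depends only on their images. We may assume that $\varphi(x)$ determines the last letter of $x$.

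Two nonempty finite words commute if and only if they have the same primitive root, and if and only if they have a common power.

**Instances, blocks, and repairs.** A schema is a finite set $\Sigma$ of binary relation names. Each name is *uncertain*, *consistent*, or *all-key*. We write $K$ for the set of uncertain names, so Theorem 2 concerns the case $K=\Sigma$.

An *instance* is a finite set of facts in which no two facts with the same consistent name share their first constant. For $R\in K$, an *$R$-block* is a nonempty set consisting of all $R$-facts with a given first constant. A *repair* keeps exactly one fact from each block, and all facts with names outside $K$.

**Queries.** A *path* is a finite or infinite sequence of facts $R_1(a_1,a_2),R_2(a_2,a_3),\dots$, with repetitions allowed. Its *trace* is $R_1R_2\cdots$. It is *maximal* if it is infinite or ends in a constant with no outgoing fact. A constant has an outgoing fact in a repair exactly when it has one in the instance.

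A regular set $L$ of nonempty words defines the query $q$ that holds if some maximal path has its trace in $L$. The path query for a word $x$ corresponds to $L=x\Sigma^\infty$. Since $q$ can be evaluated in polynomial time, $\mathsf{CERTAINTY}(q)$ is in **coNP**. All our hardness reductions run in logarithmic space.

**Games.** An *arena* is a finite directed graph with a colour on every edge. Each vertex belongs to Eve or to Adam and has an outgoing edge. The owner of the current vertex picks the next edge. Eve wins if the resulting infinite word of colours lies in the *objective* $\Omega$. For a fixed ω-regular objective, the winner can be computed in polynomial time [13].

A strategy is *memoryless* if its choice depends only on the current vertex. The objective is *positional* if, in every arena, one memoryless strategy of Eve wins from all vertices from which she can win. It is *prefix-independent* if adding or removing a finite prefix never changes membership.

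## 3 The Complexity Classification

Fix a query $q$ with language $L$. Let $W=\Sigma^\infty\setminus\Sigma^*L$ be the set of *safe* words. It is regular, contains $\varepsilon$, and is closed under taking suffixes. A repair falsifies $q$ if and only if all its maximal paths have safe traces.

Write $[u]=\{w\in\Sigma^\infty: uw\in W\}$. An *$R$-word* is a finite word whose last letter is $R$. By suffix closure, $[u]\subseteq[R]$ for every $R$-word $u$.

For a set $X$ of words, consider three implications:

- **(M1)** if $uw\in X$ and $u'w'\in X$, then $uw'\in X$ or $u'w\in X$;
- **(M2)** if $uvw\in X$, then $uw\in X$ or $uv^\omega\in X$;
- **(M3)** if $u(vv')^\omega\in X$, then $uv^\omega\in X$ or $uv'^\omega\in X$.

These implications come from the study of positional objectives [8]. Implication (M1) says that the residuals of $u$ and $u'$ are comparable under inclusion.

For the finer cases, assume $K=\Sigma$. An $R$-word $u$ is *dead* if $[u]=\emptyset$, *fresh* if $[u]=[R]\neq\emptyset$, and *pending* otherwise. A *critical loop at $u$* is an $R$-word $v$ with $[uv]=[u]$ such that either

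- **(a)** $ux$ is pending for every prefix $x$ of $v$, including $x=\varepsilon$; or
- **(b)** $u$ is fresh and $uv^\omega\notin W$.

The following conditions take over the roles of the like-named conditions in [14].

- $\mathcal C_3$: (M1)–(M3) hold for $X=W$ whenever $u,u',v,v'$ are $R$-words for the same $R\in K$ and $w,w'\in\Sigma^\infty$.
- $\mathcal C_2$: $\mathcal C_3$ holds, and any two critical loops at the same word commute.
- $\mathcal C_1$: $\mathcal C_3$ holds, and there is no critical loop.

These conditions are decidable. By (F1) and (F2), it suffices to test $\mathcal C_3$ on finitely many representatives. The critical loops at $u$ form a computable regular language that depends only on $[u]$ and the last letter of $u$. They commute exactly when all of them are powers of the primitive root of one of them. Theorem 2 therefore follows from the next theorem.

**Theorem 5.** *Let $K=\Sigma$. Then $\mathsf{CERTAINTY}(q)$ is*

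- *in **FO** if $q$ satisfies $\mathcal C_1$, and **NL**-hard otherwise;*
- *in **NL** if $q$ satisfies $\mathcal C_2$, and **PTIME**-hard otherwise;*
- *in **PTIME** if $q$ satisfies $\mathcal C_3$, and **coNP**-complete otherwise.*

**Example 3.** Consider three path queries from [14]. For $RXRY$, the critical loops at $RXR$ are the powers of $XR$. For $RXRYRY$, both $XR$ and $YRXR$ are critical at $RXR$, and they do not commute. For $ARRX$, (M1) fails with $u=AR$, $w=X$, $u'=ARR$, and $w'=RX$.

In Example 1 we have $W=\Sigma^*$. Condition $\mathcal C_3$ holds, and every $R$-word is a critical loop at $R$.

For $q_1$, two words with the same last letter differ in residual only by whether some $A$ is still waiting. This gives (M1). If a loop supplies a factor $BC$, repeating it supplies infinitely many, and this gives (M2) and (M3). The loops $A$ and $RA$ are critical at $A$. For $q_2$, (M2) fails with $u=AR$, $v=BR$, and $w=C$.

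Finally, let $L$ consist of the infinite words in which $A$ or $B$ occurs only finitely often. Over $\{A,B\}$, condition $\mathcal C_3$ holds. Over $\{A,B,R\}$, only (M3) fails, with $v=AR$ and $v'=BR$.

## 4 Game-Based Perspective

In this section, $K$ is arbitrary.

### 4.1 From Repairs to Strategies

The *path game* on an instance is played as follows. At a constant $a$, Adam picks a name $R$ for which some fact $R(a,t)$ exists. Such a fact is then picked by Eve if $R\in K$, and by Adam otherwise. Play continues at $t$, and stops at a constant with no outgoing fact. Eve wins if the trace is safe. Every repair is a strategy for Eve.

A *demand* is a pair $(u,b)$ of an $R$-word and an $R$-block. In the game for this demand, Eve picks a fact $R(a,t)$ from $b$, and the path game is then played from $t$. She wins if the trace played from $t$ lies in $[u]$. The demand is *winnable* if she has a winning strategy. A repair *meets* the demand if it is such a strategy.

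**Lemma 1.** *If $q$ satisfies $\mathcal C_3$, then every instance has a repair that meets all winnable demands.*

We prove this in Section 4.3. It yields the counterpart of the reification lemma of [14].

**Lemma 2 (Reification).** *Let $q$ satisfy $\mathcal C_3$. An instance has a repair that falsifies $q$ if and only if Eve wins the path game from every constant. For $K=\Sigma$, this means that $(R,b)$ is winnable for every name $R$ and every $R$-block $b$.*

*Proof.* A falsifying repair wins from every constant. Conversely, suppose that Eve wins from every constant, and take a maximal path in the repair of Lemma 1. If the path uses no block, it is a play in which Eve never moves, so its trace is safe. Otherwise, let $b$ be the first block that it uses, and let $u$ be the trace up to and including that step. Adam can force this beginning, so $(u,b)$ is winnable. The repair meets this demand, and the trace is safe. ∎

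### 4.2 Positional Objectives

We use the following result as a black box.

**Theorem 6 (Casares and Ohlmann [5]).** *Let $\Omega$ be an ω-regular objective. Suppose that, in every finite arena whose vertices all belong to Eve, one memoryless strategy wins from all vertices from which she can win. Then $\Omega$ is positional.*

The next consequence is due to Colcombet and Idir [8]. We include a proof for completeness.

**Lemma 3.** *An ω-regular objective $\Omega$ is positional if it satisfies (M1)–(M3) for all finite $u,u'$, all finite nonempty $v,v'$, and all infinite $w,w'$.*

*Proof.* Consider an arena in which Eve owns all vertices. By (F1), every winning vertex has an ultimately periodic winning play. Hence there is a finite coloured graph $H$ of out-degree one, with a homomorphism to the arena, such that each winning vertex is the image of a *marked* node whose infinite path is winning. Take $H$ with as few nodes as possible. If the homomorphism is injective, $H$ gives the strategy required by Theorem 6.

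Suppose that distinct nodes $x,y$ have the same image. Obtain $H_x$ by deleting $y$ and moving its incoming edges and its mark to $x$. Define $H_y$ symmetrically. We show that all marked paths remain winning in one of these smaller graphs. Only paths that meet $\{x,y\}$ can change. The *prefix* of such a path is its label up to the first meeting.

*Neither node reaches the other.* Let $w,w'$ be the labels of the paths from $x,y$. If $H_y$ fails, some prefix $u$ has $uw\in\Omega$ and $uw'\notin\Omega$. If $H_x$ fails, some prefix $u'$ has $u'w'\in\Omega$ and $u'w\notin\Omega$. By (M1), they do not both fail.

*Exactly one reaches the other.* Say that $x$ first reaches $y$ with label $v$, and that the path from $y$ has label $w$. If $H_y$ fails, some prefix $u$ has $uvw\in\Omega$ and $uw\notin\Omega$. Then $uv^\omega\in\Omega$ by (M2). By (M1), $zw\in\Omega$ now implies $zv^\omega\in\Omega$ for every $z$. For a marked path with prefix $u'$, apply this with $z=u'$ if it first meets $y$, and with $z=u'v$ otherwise. In both cases $u'v^\omega\in\Omega$, so $H_x$ succeeds.

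*Both lie on one cycle.* Let $v$ lead from $x$ to $y$, and let $v'$ lead back. If both graphs fail, one prefix loses with $v^\omega$ and another loses with $v'^\omega$. Their residuals are comparable by (M1), and the prefix with the smaller residual loses with both words. It wins with $(vv')^\omega$ or $(v'v)^\omega$, contradicting (M3). ∎

Condition $\mathcal C_3$ only compares words with the same last letter, so we need a version with sorts. Suppose that every colour has a *source* and a *target* in a finite set of sorts, one of which is initial. In a word of colours, the *expected sort* is the initial sort at the first position, and the previous target at later positions. The word is *well sorted* if every source is the expected sort.

**Lemma 4.** *Let $\Omega$ be an ω-regular set of well-sorted words. Suppose that each of (M1)–(M3) holds whenever all infinite words tested in it are well sorted. If all plays from a vertex are well sorted and Eve wins from that vertex, then she wins with a memoryless strategy.*

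*Proof.* Order the sorts linearly. Extend $\Omega$ to an ω-regular set $\Omega'$ by adding the ill-sorted words whose first unexpected source is smaller than the expected sort. It suffices to show that $\Omega'$ satisfies the hypothesis of Lemma 3. For a well-sorted finite word $u$, let $s(u)$ be the sort expected after it. If $uw\in\Omega'$, then the first source of $w$ is at most $s(u)$.

Consider (M1). If $u$ or $u'$ is ill sorted, its continuation is irrelevant. If $s(u)<s(u')$, then $u'w\in\Omega'$, and symmetrically. Suppose $s(u)=s(u')$. If $uw$ is ill sorted, then $u'w$ has the same first mismatch. The same argument applies to $u'w'$. The remaining case is the hypothesis.

Consider (M2) and (M3). If $uv$ is ill sorted, or if $s(u)<s(uv)$, then $uv^\omega\in\Omega'$. If $s(uv)<s(u)$, then the colour after $uv$ has a source below $s(u)$. This gives $uw\in\Omega'$ in (M2), and $uv'^\omega\in\Omega'$ in (M3).

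Finally, suppose $s(uv)=s(u)$. If the word in the premise is well sorted, the hypothesis applies. Otherwise, in (M2), the word $uw$ has the same first mismatch as $uvw$. In (M3), the first mismatch lies in the first copy of $v'$ or immediately after it, and $uv'^\omega$ has the same mismatch. ∎

### 4.3 Proof of Lemma 1

Suppose that every repair fails to meet some winnable demand. For each repair, select such a demand and a losing play. By (F1), the play can be taken to be finite or ultimately periodic.

Cut these plays at Eve's moves. After a fact from a block, the next *segment* consists of Adam's moves. It either leads to an $S$-block, in which case its label is an $S$-word, or completes the play, in which case its label is a simple word. Only finitely many distinct segments occur. Add segments if necessary so that every fact in a block has at least one.

We build an arena with the sorts $K\cup\{\mathsf{in},\mathsf{out}\}$, where $\mathsf{in}$ is initial. Colours are triples (source, label, target). Eve owns the blocks. Adam owns the facts in blocks, a start vertex, and a sink. The edges lead:

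- from the start to $b$, coloured $(\mathsf{in},u,R)$, for each selected demand $(u,b)$ on an $R$-block;
- from each $R$-block to its facts, with the *idle* colour $(R,\varepsilon,R)$;
- from an $R$-fact to an $S$-block, coloured $(R,v,S)$, for each segment between them with label $v$;
- from an $R$-fact to the sink, coloured $(R,w,\mathsf{out})$, for each completing segment with label $w$;
- from the sink to itself, coloured $(\mathsf{out},\varepsilon,\mathsf{out})$.

Let $\Omega$ consist of the well-sorted words that are not eventually idle and whose labels concatenate to a safe word. It is ω-regular, because there are finitely many colours and $W$ is regular.

We check the hypothesis of Lemma 4. At sort $\mathsf{in}$ there is only one prefix and no loop, and at sort $\mathsf{out}$ there is only one continuation. At a sort $R\in K$, the label of every prefix is an $R$-word. A loop either consists of idle colours, and can then be deleted from a winning word, or has an $R$-word as its label. The remaining cases are thus instances of $\mathcal C_3$.

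Eve wins from the start vertex, since the selected demands are winnable. By Lemma 4, she wins with a memoryless strategy. This strategy is a repair. The losing play selected for that repair is a play of the arena that follows the strategy, a contradiction. ∎

## 5 Complexity Upper Bounds

### 5.1 A PTIME Algorithm for $\mathcal C_3$

**Lemma 5.** *For arbitrary $K$, if $q$ satisfies $\mathcal C_3$, then $\mathsf{CERTAINTY}(q)$ is in **PTIME**.*

*Proof.* Colour each choice of a name by that name, and each choice of a fact by a blank. Put a loop with a special colour at every constant where play stops. The path game becomes a game of polynomial size with a fixed ω-regular objective. Solve it and apply Lemma 2. ∎

### 5.2 An NL Algorithm for $\mathcal C_2$ and a Rewriting for $\mathcal C_1$

Let $K=\Sigma$, and let $q$ satisfy $\mathcal C_2$. If there are critical loops at the one-letter word $R$, let $p_R$ be their common primitive root. A nonempty word $x$ is a *reset for $R$* if $Rx$ is fresh and, when $p_R$ is defined, $x$ is not a prefix of $p_R^\omega$.

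The *round* for an $R$-block $b$ is the game for $(R,b)$, except that Eve wins as soon as the names picked by Adam form a reset for $R$.

**Lemma 6.** *All demands $(R,b)$ are winnable if and only if Eve wins all rounds.*

*Proof.* A strategy that wins the demand wins the round. Conversely, let Eve play rounds in succession: when a reset occurs at a block, she starts the round for that block. The word played so far is fresh at each reset. Hence, if there is a last round, winning it makes the whole trace safe.

Otherwise the trace is $Rx_1x_2\cdots$, where each $x_i$ is a reset for the preceding letter. By Ramsey's theorem, we can group the $x_i$ into factors $y_0,y_1,\dots$ that all end in the same letter $S$, such that $y_1,y_2,\dots$ have the same image under the morphism of (F2) for $W$. If the trace is unsafe, so is $Ry_0y_1^\omega$. Since $[Ry_0]=[Ry_0y_1]=[S]$, the word $y_1$ is then a critical loop at $S$, and thus a power of $p_S$. This is impossible, because $y_1$ begins with a reset for $S$. ∎

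**Lemma 7.** *Let $K=\Sigma$. Then $\mathsf{CERTAINTY}(q)$ is in **NL** under $\mathcal C_2$, and in **FO** under $\mathcal C_1$.*

*Proof.* By Lemmas 2 and 6, it suffices to decide the rounds. We monitor a round for $R$ with a finite automaton that has a separate initial state. After Adam has picked $x$, the state records $[Rx]$ and the last letter of $Rx$. If $x$ is a prefix of $p_R^\omega$, it also records $|x|$ modulo $|p_R|$. All other non-initial states are called *off track*. Dead states are terminal losses, and fresh off-track states are terminal wins.

At each nonterminal state, at most one letter stays in the same strongly connected component. For states on track, this holds because leaving the track is irreversible. Nonterminal off-track states are pending. Two staying letters there would give two critical loops with different first letters, and such loops do not commute. Consequently, the outcome of an infinite play depends only on the component in which it stays.

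We treat the components from last to first. Call a fact $S(a,t)$ *acceptable* in a state with last letter $S$ if either

- $t$ has no outgoing fact, and $\varepsilon$ belongs to the residual of the state; or
- $t$ has outgoing facts, and Eve wins after every name available at $t$ that leaves the component.

Eve wins from a state and a block exactly when there is a sequence of acceptable facts, starting in that block and following the staying letters, of one of two kinds. Either it ends at a constant where no staying letter is available, or it is infinite and staying in the component wins.

This is a reachability test that uses the answers for later components. The number of components is fixed. Since **NL** is closed under complement, a fixed nesting of such tests remains in **NL**.

Under $\mathcal C_1$, no $p_R$ is defined and the pending states contain no cycle. Rounds then have bounded length, and the description above unfolds into a first-order formula. ∎

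## 6 Complexity Lower Bounds

Fix $R\in K$. A *network* has finitely many nodes, each with a set of *options*. We turn it into an instance in which each node $n$ is a constant and each option contributes a fact $R(n,t)$. There are three kinds of option.

- An *arc* labelled $xR$ to a node $n'$ adds a path with trace $x$ from $t$ to $n'$. If $x$ is empty, then $t=n'$.
- A *fork* consists of two arcs whose labels are distinct and have equal length. Both paths start at $t$, share their longest common prefix, and then split.
- An *exit* labelled by a simple word $w$ adds a finite path or a lasso from $t$ with trace $w$.

An *entrance* labelled $xR$ at $n$ is a path with trace $x$ that ends in $n$. All auxiliary constants are new. They have at most one outgoing fact of each name, so they cause no conflicts.

A repair thus chooses one option at each node. A path that uses an entrance $u$ and then arcs $v_1,v_2,\dots$ has trace $uv_1v_2\cdots$. The auxiliary facts of an unchosen option remain in the repair, and paths that start there must also be safe.

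### 6.1 NL-Hardness and PTIME-Hardness

**Lemma 8.** *Let $K=\Sigma$, and let $q$ satisfy $\mathcal C_3$. Then $\mathsf{CERTAINTY}(q)$ is **NL**-hard if $q$ violates $\mathcal C_1$, and **PTIME**-hard if $q$ violates $\mathcal C_2$.*

*Proof.* We reduce from the evaluation of monotone circuits of fan-in two. This problem is **PTIME**-complete, and it is **NL**-complete for circuits without AND gates. Both classes are closed under complement.

Let $v$ be a critical loop at an $R$-word $u$. If $\mathcal C_2$ fails, choose two critical loops $v,v'$ at $u$ that do not commute. Replacing them by powers, we may assume that they are distinct and have equal length.

Gates and inputs become nodes. An OR gate has two options, namely arcs labelled $v$ to its arguments. An AND gate has one option, a fork to its arguments with labels $v$ and $v'$. A true input has an exit with a label in $[u]$. We complete the instance so that it has a falsifying repair exactly when the circuit is true.

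*Loops of type (a).* Each node, and each block inside an arc, corresponds to a pending word $ux$, where $x$ is a prefix of $v$ or $v'$. Let $S$ be the last letter of $ux$. Add to that block a *default* exit with a label in $[S]\setminus[ux]$. A false input has only its default exit. Finally, add an entrance $u$ at the output gate.

By the defaults and suffix closure, all demands $(S,b)$ outside the entrance are winnable. Those on the entrance are all winnable exactly when the demand $u$ at the output is winnable. For that demand, every default exit loses, so Eve wins exactly when she can force a true input. Lemma 2 gives the claim.

*Loops of type (b).* We may take $u=R$. Give each false input an arc labelled $v$ back to the output. If the circuit is true, Eve can force an exit at a true input from every node, after at most one return to the output. All resulting traces are suffixes of words $Ryw$ with $y\in\{v,v'\}^*$ and $w\in[R]$. These words are safe, and Lemma 2 applies.

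If the circuit is false, every repair has a cycle through false gates and false inputs. Its label $y$ lies in $\{v,v'\}^+$. By (M3) and induction on the number of factors, $Ry^\omega\notin W$. So every repair satisfies $q$. ∎

### 6.2 coNP-Hardness when (M1) or (M2) Fails

Call $q$ *normal* if $[xR]\in\{\emptyset,[R]\}$ for all $R\in K$ and $x\in(\Sigma\setminus K)^*$. When $K=\Sigma$, every query is normal. Below, (M1)–(M3) refer to their instances in $\mathcal C_3$.

**Lemma 9.** *If $q$ is normal and (M1) or (M2) fails, then $\mathsf{CERTAINTY}(q)$ is **coNP**-hard.*

*Proof.* We reduce from monotone 3-SAT, in which the literals of each clause are all positive or all negative [12]. Satisfying assignments will correspond to falsifying repairs.

*Clause gadgets.* Let $u$ be an $R$-word, and let $w_1\in[u]$ and $w_0\in[R]\setminus[u]$. Let $\bar u$ be the shortest nonempty suffix of $u$ with $w_0\notin[\bar u]$. Its residual is neither empty nor $[R]$. By normality, $\bar u=ySzR$ for some $S\in K$. By minimality and suffix closure, both $zRw_0$ and $zRw_1$ are safe.

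The gadget $G(u,w_1,w_0)$ on nodes $n_1,n_2,n_3$ has a new path with trace $y$ ending in a constant $d$. It has a block with facts $S(d,t_i)$, and paths with trace $z$ from $t_i$ to $n_i$.

Suppose that, in a repair, the trace after the $R$-fact of each $n_i$ is $w_0$ or $w_1$. Then all maximal paths starting in the gadget are safe exactly when the node selected at $d$ continues with $w_1$.

*Failure of (M1).* Take $w\in[u]\setminus[u']$ and $w'\in[u']\setminus[u]$, both simple. Each variable is a node with exits $w$ and $w'$, meaning true and false. Positive clauses use $G(u,w,w')$, and negative clauses use $G(u',w',w)$. Paths starting outside the clause gadgets have traces that are suffixes of $Rw$ or $Rw'$, and these are safe. Hence a repair falsifies $q$ exactly when each clause selects a true literal.

*Failure of (M2), with (M1) holding.* Let $uvw\in W$, $uw\notin W$, and $uv^\omega\notin W$, with $w$ simple. By (M1), $[u]\subseteq[uv]$, so $uvvw$ is safe.

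Each variable has two nodes $n^+$ and $n^-$. Each has an exit $w$ and an arc labelled $v$ to the other. Add an entrance $uv$ at $n^+$.

Choosing both arcs gives the unsafe trace $uv^\omega$. Under every other choice, all traces in this gadget are suffixes of $uvw$ or $uvvw$, and are safe. Thus either node may continue with $vw$, but not both, and a node that does not continues with $w$. Attach $G(u,vw,w)$ to the nodes $n^+$ for each positive clause, and to the nodes $n^-$ for each negative clause. A falsifying repair exists exactly when the formula is satisfiable. ∎

### 6.3 coNP-Hardness when (M3) Fails

Here the conflict concerns only the infinite behaviour of paths, so the formula has to be encoded in cycles. We first pass to a two-letter alphabet.

A *mixing objective* is a prefix-independent ω-regular set $P\subseteq\{0,1\}^\omega$ that contains $(01)^\omega$ but neither $0^\omega$ nor $1^\omega$. A nonempty word $x$ is *good* if $x^\omega\in P$, and *bad* otherwise. Taking a power or a rotation does not change whether a word is good.

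**Lemma 10.** *Suppose that (M2) holds and (M3) fails for $R$. There are an $R$-word $u$ and a morphism $h$ sending $0,1$ to $R$-words such that $P=\{\alpha: u\,h(\alpha)\in W\}$ is a mixing objective.*

*Proof.* Let $u_0,v,v'$ violate (M3). If an $R$-word $y$ has $[y]\subseteq[u_0]$, then $yv^\omega$ and $yv'^\omega$ are unsafe. By (M2), both $[yv]$ and $[yv']$ are contained in $[y]$. So the residuals of $u_0,u_0v,u_0vv',\dots$ decrease and eventually stabilize.

Put $u=u_0(vv')^n$ for large $n$. Then $[u]=[uv]=[uvv']$, and hence also $[uv']=[u]$. Take $h(0)=v$ and $h(1)=v'$. These equalities make $P$ prefix-independent. It contains $(01)^\omega$, and it excludes $0^\omega$ and $1^\omega$ because $[u]\subseteq[u_0]$. ∎

Mixing objectives range from "eventually the letters alternate" to "both letters occur infinitely often". The next lemma shows that two reductions cover this whole range.

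**Lemma 11.** *Every mixing objective has one of the following properties.*

- **(A)** *There are bad words $e,f$ such that every product of copies of $e$ and $f$ that uses both is good.*
- **(B)** *There are a nonempty word $c$, words $p,s$, and a letter $a$ such that a nonempty product of copies of $c$, $cpas$, and $cps$ is good if and only if it does not use $cps$.*

*Proof.* Let $\varphi:\{0,1\}^+\to T$ be given by (F2). Goodness depends only on the image, so we may speak of good elements of $T$. Some power of $\varphi(01)$ is a good idempotent. Choose a good idempotent $g=\varphi(c)$ for which $M=gTg$ is as small as possible. The set $M$ is a finite monoid with identity $g$.

We claim that an element of $M$ is good exactly when it is invertible in $M$. An invertible element has $g$ as a power, so it is good. Conversely, let $m\in M$ be good, with idempotent power $g'$. Then $g'Tg'\subseteq M$, and equality holds by minimality. Thus $g\in g'Tg'$, which gives $g=g'g=g'$. So $m$ is invertible.

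Let $Y=\{x\in\{0,1\}^*: cx\text{ is good}\}$. By rotation and idempotence, $cx_1\cdots cx_n$ is good exactly when $(cx_1c)\cdots(cx_nc)$ is good. In a finite monoid, a product is invertible exactly when all its factors are. Therefore
$$cx_1\cdots cx_n\text{ is good}\iff x_1,\dots,x_n\in Y.$$
If $pas\in Y$ and $ps\notin Y$ for some words $p,s$ and letter $a$, then (B) holds.

Otherwise, $Y$ is closed under deleting letters. It contains all powers of $c$, and $c$ contains both letters because it is good. Hence $Y=\{0,1\}^*$, and every word with suffix $c$ is good.

We claim that there are bad words $e,f$ with idempotent images such that $ef$ is good. Suppose not. We show by induction on $|z|$ that every word $z$ is a suffix of a bad word. This is clear for $z=\varepsilon$. Let $z$ be a suffix of the bad word $y$, and let $a$ be a letter. Choose $n$ so that $y^n$ and $a^n$ have idempotent images. Both words are bad, so $y^na^n$ is bad. Its rotation $a^{n-1}y^na$ is bad and ends in $za$. Taking $z=c$ gives a contradiction.

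Any product that uses both $e$ and $f$ has a rotation with the same image as a power of $ef$. So (A) holds. ∎

We state the reduction in a form that also serves Section 7.

**Lemma 12.** *Let $P$ be a mixing objective and $R\in K$. Let the morphism $h$ send $0,1$ to $R$-words, and let $U$ be a finite set of $R$-words such that*

1. *$u\,h(\alpha)\in W$ for all $u\in U$ and $\alpha\in P$; and*
2. *for every bad $x$, some $u\in U$ has $u\,h(x)^\omega\notin W$.*

*Then $\mathsf{CERTAINTY}(q)$ is **coNP**-hard.*

*Proof.* We describe networks without exits, with labels in $\{0,1\}^+$. To obtain an instance, apply $h$ to all labels, and attach an entrance for every $u\in U$ at every node.

A repair falsifies $q$ exactly when all closed walks along its chosen arcs have good labels. Necessity follows from item 2. For sufficiency, (F1) shows that all infinite walks along chosen arcs then have labels in $P$. This remains true when such a walk is preceded by an unchosen arc. So every maximal trace is a suffix of a word covered by item 1.

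We reduce from 3-SAT, in the two cases of Lemma 11.

*Case (A).* Replacing $e$ and $f$ by powers, assume $|h(e)|=|h(f)|$. Then $h(e)\neq h(f)$, since otherwise $h(e)^\omega=h(ef)^\omega$ would contradict items 1 and 2. So an $e$-arc and an $f$-arc may form a fork.

Create a node for each clause, with one option per literal. Create a node for each occurrence of a variable, with options *true* and *false*. We declare two kinds of conflict between options.

- Each option of a clause has an *$e$-conflict* with the option of the corresponding occurrence node that falsifies the literal.
- List the occurrences of each variable, positive ones first. The option *true* of each node has an *$f$-conflict* with the option *false* of the next node.

A satisfying assignment gives a choice of options without conflicts. Conversely, given such a choice, make a variable true exactly when one of its positive occurrences chooses *true*. In that case all its negative occurrences choose *true* as well, so every clause is satisfied.

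For each $e$-conflict, give each of the two options an $e$-arc to the node of the other. Treat $f$-conflicts likewise. Each option receives at most one arc of each kind, and two arcs form a fork. An option that receives none gets an arc to an extra node, whose only option is a loop labelled $ef$.

By (A), a closed walk is bad exactly when it uses only $e$-arcs or only $f$-arcs. The conflicts of each kind form a forest on the nodes. Such a walk therefore exists exactly when two conflicting options are chosen. This proves the reduction correct.

*Case (B).* Let the clauses be numbered $1,\dots,k$. Create hub nodes $n_1,\dots,n_k$, and put $n_{k+1}=n_1$.

For each pair of complementary literal occurrences, create a *crossing* with two nodes $m_1,m_2$ and two *tracks*, one for each occurrence. Track $i$ consists of an arc labelled $cp$ into $m_i$, an arc labelled $a$ from $m_i$ to $m_{3-i}$, and an arc labelled $sc$ out of $m_{3-i}$.

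For each literal occurrence in clause $j$, create a *route* from $n_j$ to $n_{j+1}$. It consists of an arc labelled $c$, all tracks of that occurrence in some order, and another arc labelled $c$. Consecutive pieces are joined at new nodes. Every arc is a separate option.

The two $a$-arcs of a crossing form a bad cycle. Any other simple cycle passes a crossing either along a track, with label $cpas\cdot c$, or by leaving from the node at which it entered, with label $cps\cdot c$. By (B), the cycle is good exactly when it always follows tracks.

A good simple cycle therefore consists of one complete route for each clause. The two tracks of a crossing share their nodes, so these routes belong to pairwise noncomplementary literals. Conversely, any such selection of routes is a good simple cycle. Hence a good simple cycle exists exactly when the formula is satisfiable.

Every choice of options contains a simple cycle. In the other direction, given a good simple cycle, let every other node choose an arc on a shortest path to it. This is possible because the network is strongly connected, and it creates no further cycle. So a falsifying repair exists exactly when the formula is satisfiable. ∎

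*Proof of Theorem 5.* The upper bounds are Lemmas 5 and 7. If $\mathcal C_3$ fails, **coNP**-hardness follows from Lemma 9, or from Lemmas 10 and 12 with $U=\{u\}$. The remaining lower bounds are Lemma 8. ∎

## 7 Path Queries with Consistent and All-Key Relations

When $K\neq\Sigma$, condition $\mathcal C_3$ is no longer necessary for tractability. Suppose that only $R$ is uncertain. The union of the path queries $ARX$ and $BRY$ violates (M1), but each block can be examined on its own. The reason is that a path without uncertain facts belongs to every repair. We therefore record such paths in the name of the block to which they lead.

For $R\in K$, let $\mathcal Z_R$ be the finite set of residuals $[xR]$ with $x\in(\Sigma\setminus K)^*$. For each $\rho\in\mathcal Z_R$, fix such a word $x_{R,\rho}$ with $[x_{R,\rho}R]=\rho$. Form a new schema by replacing $R$ with uncertain names $R_Z$, one for each $Z\subseteq\mathcal Z_R$. Let $\pi$ erase the subscripts. Let $\widehat W$ consist of the words $\xi$ over the new schema such that:

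- **(i)** $\pi(\xi)\in W$;
- **(ii)** if $\xi=\xi_1R_Z\xi_2$, then $\pi(\xi_2)\in\rho$ for every $\rho\in Z$;
- **(iii)** if $xR_Z$ is a factor of $\xi$ with $x\in(\Sigma\setminus K)^*$, then $[xR]\in Z$.

This set is effectively regular, is suffix-closed, and contains $\varepsilon$. It is therefore the set of safe words of the query $\hat q$ defined by its complement.

The query $\hat q$ is normal. Indeed, let $x\in(\Sigma\setminus K)^*$. If $xR_Z$ violates (iii), its residual is empty. Otherwise $[xR]\in Z$, and (ii) shows that $R_Z\xi\in\widehat W$ implies $xR_Z\xi\in\widehat W$.

*Proof of Theorem 3.* We show that $\mathsf{CERTAINTY}(q)$ is in **PTIME** if $\hat q$ satisfies $\mathcal C_3$, and **coNP**-complete otherwise.

*Upper bound.* Given an instance, rename the $R$-block at $a$ to $R_Z$, where $Z$ contains exactly the residuals $[xR]$ for the traces $x\in(\Sigma\setminus K)^*$ of paths ending in $a$. The empty path is included. These sets can be computed by reachability in a product with a finite automaton.

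Now (iii) always holds, and (ii) only restates the safety of paths that exist in the original repair. So a repair falsifies $q$ exactly when its renamed version falsifies $\hat q$. Apply Lemma 5.

*Failure of (M1) or (M2).* Take the instances that Lemma 9 builds for $\hat q$. In them, the facts leaving any one constant all have the same name. Also, (iii) holds on every path: each relevant factor lies within a single label used in the construction, and every such label is a factor of a word in $\widehat W$.

Erase the subscripts. For each former $R_Z$-block at $a$ and each $\rho\in Z$, attach a new path with trace $x_{R,\rho}$ that ends in $a$. The repairs of the two instances correspond. Safety of the old paths expresses (i), and safety of the new paths expresses (ii). So the reduction carries over to $q$.

*Failure of (M3) only.* Apply Lemma 10 to $\hat q$, obtaining $\hat u$, $\hat h$, and $P$ for some name $R_Z$. Put $h=\pi\circ\hat h$. The *branches* of an $R_Z$-word $\xi$ are $\pi(\xi)$ and the words $x_{S,\rho}\,\pi(S_{Z'}\xi_2)$, for all factorizations $\xi=\xi_1S_{Z'}\xi_2$ and all $\rho\in Z'$. All branches are $R$-words. Let $U$ contain one representative of each residual that occurs among the branches of the words $\hat u\,\hat h(y)$ with $y\in\{0,1\}^*$.

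If $\alpha\in P$, then $\hat u\,\hat h(y\alpha)\in\widehat W$ for all $y$. Thus (i) and (ii) give item 1 of Lemma 12. If $x$ is bad, then $\hat u\,\hat h(x)^\omega\notin\widehat W$. This word satisfies (iii), because $\hat u$, $\hat h(0)$, and $\hat h(1)$ satisfy it and end in an uncertain name. So (i) or (ii) fails. Hence, for some $n$, a branch of $\hat u\,\hat h(x^n)$ followed by $h(x)^\omega$ is unsafe. This gives item 2, and Lemma 12 completes the proof. ∎

## 8 Memoryless Strategies in Games

Fix an ω-regular objective $\Omega$. Let $\mathsf{MEMORYLESS}(\Omega)$ ask, for an arena and a vertex $o$, whether Eve has a memoryless strategy that wins from $o$. A guessed strategy can be checked in polynomial time, so the problem is in **NP**.

**Theorem 7.** *If $\Omega$ satisfies (M1)–(M3) for all $u,u'$ of length at least two, all nonempty $v,v'$, and all infinite $w,w'$, then $\mathsf{MEMORYLESS}(\Omega)$ is in **PTIME**. Otherwise it is **NP**-complete.*

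*Proof. Upper bound.* If Eve owns $o$, try each of her choices there. So assume that Adam owns $o$.

Call an edge from $x$ to $y$ with colour $b$ *hopeless* if there is an edge from $o$ to $x$, with some colour $a$, such that Eve cannot win from $y$ for the objective $\{w: abw\in\Omega\}$. No memoryless winning strategy allows a hopeless edge. While one exists, reject if it is Adam's edge or the only edge leaving its vertex, and delete it otherwise.

If no hopeless edge remains, accept. To justify this, add a new vertex of Adam. For each two-edge path from $o$ to a vertex $y$ with colours $a,b$, give it an edge to $y$ with a new colour $\langle ab\rangle$, to be read as $ab$. Eve wins from this vertex. Use two sorts: the new colours lead from the initial sort to the second, and the old colours stay in the second. Lemma 4 gives a memoryless strategy, and this strategy wins from $o$.

*Lower bound.* A network without forks is an arena in which Eve owns the nodes, and arcs and exits are paths and lassos spelling their labels. Let Adam own $o$, and let all entrances start there. A clause gadget for a word $u$ of length at least two is an entrance that splits into three, at a vertex of Eve, after its first edge. Only plays from $o$ matter now.

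If (M1) fails, use the variable nodes of Lemma 9, with clause gadgets for $u$ and $u'$. If (M2) fails, use the pairs $n^+,n^-$ without the extra entrance, with clause gadgets for $u$. A node reached by $u$ wins exactly when it takes its arc and its partner exits. In both cases we obtain a reduction from monotone 3-SAT.

If only (M3) fails, the proof of Lemma 10 gives $u$, $h$, and a mixing objective. In case (B), the network of Lemma 12 has no forks and applies unchanged. In case (A), take powers so that $h(e)=a_1\cdots a_k$ and $h(f)=b_1\cdots b_l$ with $k,l\ge3$. We reduce from monotone 3-SAT with clauses of both signs.

Eve owns a vertex for each variable and each clause, and Adam owns two vertices $d^+,d^-$. Each variable has an $a_1$-edge to $d^+$, meaning false, and a $b_1$-edge to $d^-$, meaning true. From $d^+$, an $a_2$-edge leads to each positive clause, and from that clause paths spelling $a_3\cdots a_k$ lead to its variables. Connect $d^-$ to the negative clauses in the same way, using $b_2,\dots,b_l$. An entrance $u$ leads to one variable.

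Under a satisfying assignment, each clause picks a true literal. Then $e$ and $f$ alternate in every play, and Eve wins. Conversely, fix a memoryless winning strategy. A reachable clause must pick a true literal, since otherwise Adam can repeat $e$ or $f$ forever. One of $d^+,d^-$ is reachable, and it follows that both are. So all clauses are satisfied. ∎

*Proof of Theorem 4.* The condition in Theorem 7 is decidable by (F1) and (F2). For a prefix-independent objective, the lengths of $u$ and $u'$ are irrelevant. If such an objective is not positional, it violates the condition by Lemma 3. If it is positional, solving the game decides the problem. ∎

## 9 Related Work

CQA was introduced by Arenas, Bertossi, and Chomicki [1]. Koutris and Wijsen [17] completed the classification for self-join-free conjunctive queries, and relations known to be consistent already appear in the dichotomy of Koutris and Suciu [16]. With self-joins, classifications are available for path queries [14], rooted tree queries [15], and two-atom queries [19]. Figueira et al. [9] give a single fixpoint algorithm for the tractable self-join-free and path queries. Fontaine [10] and Lutz and Wolter [18] relate CQA for unions of conjunctive queries to constraint satisfaction. Barceló and Fontaine [3] study regular path queries under path constraints rather than keys.

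The closest work is [14]. Its lemma on a minimal repair is the model for Lemma 1, and its reductions from reachability, circuit value, and SAT are the models for Lemma 8 and the clause gadgets. That paper also handles constants and classifies a word in polynomial time. We do not extend these two features.

Colcombet, Fijalkow, and Horn [7] showed that incomparable residuals determine the memory needed for safety objectives. Casares and Ohlmann [5] characterized the positional ω-regular objectives, and Colcombet and Idir [8] expressed positionality through (M1)–(M3). Our upper bounds build on these results. The problems studied in [4, 6] take the objective as input and ask how much memory it needs over all arenas. In Theorem 4, the objective is fixed and the arena is the input.

Case (B) of Lemma 12 follows the scheme for paths with forbidden pairs [11]. Lemma 11 supplies the words that enforce those pairs. A related classification for finite simple paths is the trichotomy of Bagan, Bonifati, and Groz [2].

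## 10 Conclusion

Over binary relations whose first-column keys may be violated, CQA for every ω-regular path query is in **FO** or is complete for **NL**, **PTIME**, or **coNP**. Three implications on words determine tractability, and critical loops determine the finer cases. The tractability dichotomy extends to schemas with consistent and all-key relations, and to memoryless strategies in ω-regular games.

We have not classified the tractable cases of Theorems 3 and 4 below **PTIME**. Another open direction is to require the path to start at a given constant. The adversary can then no longer start in an arbitrary clause gadget, and we expect tractable cases resembling those for simple paths [2].
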